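# On Fractal Optimal Value Functions with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## 1 Optimal Value Functions with Continuous State Space

The Gambler's problem [SB18] has very simple rules and a self-similar optimal value function [Gam19, WLLC20]. The authors of [WLLC20] expect such behavior to be widespread in reinforcement learning, and to be a source of hardness. Their analysis rests on an explicit optimal policy. Consider instead an agent who steers an arbitrary system with finitely many actions, so that no formula for the optimal policy is available. We want to know when the optimal value function is a fractal, and whether it is then hard to compute. We address both questions for deterministic systems and almost every reward. The function is rough where optimal play separates nearby states faster than the discount shrinks rewards. It can nevertheless be evaluated to accuracy $\delta$ with $\delta^{-o(1)}$ simulator calls, in any dimension.

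The MDP has a compact state space $\mathcal S\subset\mathbb R^D$ and a finite set $\mathcal A$ of at least two actions. The transitions $f_a:\mathcal S\to\mathcal S$ are $L$-Lipschitz, where $L>1$. Fix any $0<\gamma<1$ and put $\beta=\log(1/\gamma)$. The optimal value function is the bounded solution of
$$v(s)=\max_a q(s,a),\qquad q(s,a)=r(s,a)+\gamma v(f_a(s)).$$
For a word $w$ of actions, $f_w$ applies them in order, and $w|t$ is the prefix of length $t$. A word is *optimal* from $s$ if each of its actions maximizes $q$ at the current state. The *gap* $\Delta(s)$ is the difference between the two largest entries of $q(s,\cdot)$. A state with zero gap is a *tie*.

A *return word* of $s$ is a nonempty word that leads from $s$ back to $s$ without an earlier return. We assume throughout:

**(R)** At most countably many states have more than one return word.

This holds if each $f_w$ with $w$ nonempty has at most countably many fixed points, for instance if all these points are hyperbolic.

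To define "almost every reward", rescale so that $\mathcal S\subset[1/4,3/4]^D$. Fix any Lipschitz reward $r_0$, any $c_*>0$ and any integer $M\ge D+2$. Let $\varphi_1,\varphi_2,\dots$ list the functions
$$c_*(1+|m|)^{-M}\cos(2\pi m\cdot s)\mathbf 1_{a=b},\qquad c_*(1+|m|)^{-M}\sin(2\pi m\cdot s)\mathbf 1_{a=b},$$
for $m\in\mathbb Z^D$ and $b\in\mathcal A$. We take $r=r_0+\sum_i\xi_i\varphi_i$, where $\xi$ is uniform on $\Omega=[-1,1]^{\mathbb N}$, equipped with the product topology. The perturbation has norm $O(c_*)$ in $C^{M-D-1}$. Our results therefore hold for a prevalent set of $C^k$ rewards [HSY92], for every finite $k\ge1$.

Suppose that $s$ has a unique infinite optimal word $w$. Its *divergence rate* is
$$\lambda(s)=\limsup_{t\to\infty}\frac1t\log\sup_{y\ne s}\frac{u_t(y)}{|y-s|},\qquad u_t(y)=|f_{w|t}(y)-f_{w|t}(s)|.$$
For smooth dynamics this is at least the top Lyapunov exponent of the optimal trajectory. The *Hölder exponent* $\alpha(s)$ is the supremum of the $\alpha\le1$ with $|v(y)-v(s)|=O(|y-s|^\alpha)$ as $y\to s$.

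**Theorem 1.** *Let $\mathcal S$ be a $C^\infty$ submanifold of dimension $d$, possibly with boundary. Let the $f_a$ be $C^\infty$ and $r_0$ be $C^1$. Almost surely, almost every state $s$ has a unique optimal trajectory, and*

- *if $\lambda(s)<\beta$, then $v$ is differentiable at $s$;*
- *if $\lambda(s)\ge\beta$, then $\alpha(s)=\beta/\lambda(s)$.*

A null set of states can already make the graph fractal. On an interval we can account for this too. Suppose that $\mathcal S$ is partitioned into finitely many intervals, called *laps*, on each of which all the $f_a$ are monotone. The *itinerary* of a trajectory lists its lap and its action at each step. Let $N_n$ be the number of itineraries of optimal trajectories of length $n$. This sequence is submultiplicative, and $h=\lim\frac1n\log N_n$ is the entropy of optimal play.

**Theorem 2.** *In this one-dimensional setting, almost surely the graph of $v$ has box dimension one if and only if $h\le\beta$. If $h<\beta$, then $v$ has bounded variation. If $h>\beta$, the lower box dimension is at least $1+(h-\beta)/\log L$.*

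The closest earlier results concern special examples or a fixed policy. Dong, Luo and Ma [DLM19] construct two-action MDPs with fractal optimal value functions. They observe similar behavior in random MDPs and leave its characterization open. For a fixed Lipschitz policy, Wang, Herbert and Gao [WHG23] prove the inequality $\alpha\ge\beta/\lambda$ and give an example of equality; see also [HP24]. With a single action and linear dynamics on a torus, $v$ is a Weierstrass-type function, and sharp results are known [KMY84, RS21]. The threshold $h=\beta$ also appears in economics, as an upper bound on the entropy of one-dimensional strictly concave problems [MS96].

The difficulty here is the maximum in the Bellman equation. The value of a fixed policy is linear in the reward, so a random perturbation prevents cancellations. The optimal policy is discontinuous and responds to the perturbation. It could in principle select, among $|\mathcal A|^n$ words, exactly those along which cancellations occur. We show that it has only subexponentially many words to select from, even as the reward varies over an open set.

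We need two estimates. Below, $c$ and $C$ are positive constants that may change from line to line. The functions $v,q,\Delta$ are jointly continuous in $(s,\xi)$. Fix $0<\kappa\le1$ with $\gamma L^\kappa<1$. Playing the same actions from two states gives, uniformly in $\xi$,
$$|v(s)-v(s')|+|q(s,a)-q(s',a)|\le C|s-s'|^\kappa.\tag{1}$$
The *occupation measure* of a trajectory puts mass $\gamma^t$ at $(s_t,a_t)$ for each $t$. On finite signed measures, $\|\nu\|=\sup_i|\int\varphi_i\,d\nu|$ is a norm. For smooth $\psi$ supported in $(0,1)^D$, expansion in a Fourier series gives
$$\Big|\int\psi\,d\nu\Big|\le C\|\psi\|_{C^{M'}}\|\nu\|,\qquad M'=M+D+1.\tag{2}$$

Call an open set $U\subset\Omega$ *$\epsilon$-tame* if, for some constant $C$:

- **(T1)** For all $s$ and $n$, at most $Ce^{\epsilon n}$ words of length $n$ are optimal from $s$ for at least one $\xi\in U$. We call these the *candidates* at $s$.
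- **(T2)** For all $s$ and $\delta>0$, we have $\mathbb P(\xi\in U,\ \Delta(s)\le\delta)\le C\delta^{1/2}$.

Both theorems rest on Claim 3. We begin with it, although its proof uses Claims 4 and 5.

**Claim 3.** *Almost every $\xi$ has an $\epsilon$-tame neighborhood for every $\epsilon>0$.*

*Proof.* By Claim 4 and (R), almost every $\xi^0$ has two properties. The optimal trajectories from any one state contain at most $K$ ties in total, and every tie has at most one return word. Fix such a $\xi^0$.

Given an optimal word of length $n$ from $s$, record the time and the action of its last visit to each tie. These records determine the word. Indeed, at a state that is not a tie the optimal action is unique. At a visit to a tie that is not the last, the action is the first letter of the unique return word. Hence, for every $s$,
$$\#\{\text{words of length }n\text{ optimal from }s\}\le(1+n|\mathcal A|)^K.\tag{3}$$

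We may assume $\epsilon\le\beta/4$. Choose $k$ with $(1+k|\mathcal A|)^K\le e^{\epsilon k}$. A word that is not optimal at $(s,\xi^0)$ is not optimal at nearby $(s',\xi)$. By compactness of $\mathcal S$, there is a neighborhood $U$ of $\xi^0$ for which every state has at most $e^{\epsilon k}$ candidates of length $k$. Cutting longer words into blocks of length $k$ proves (T1).

For (T2), take two trajectories from $s$ that start with the best and the second best action and continue optimally. Let $\mu,\mu'$ be their occupation measures. After shrinking $U$, there is a $\sigma\in(0,1)$ such that $\Delta(s)\le\sigma$ implies $\|\mu-\mu'\|\ge\sigma$, for all $s$ and all $\xi\in U$. If not, a limit would give two $\xi^0$-optimal trajectories from one state $s$, with first actions $a\ne a'$ and equal occupation measures. This $s$ is a tie, so one of the actions, say $a'$, begins no return word. Its trajectory never returns to $s$ and gives no mass to $(s,a)$. The other gives mass at least one, a contradiction.

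Claim 5, applied to each pair of actions, now gives (T2) for $\delta\le\sigma$. For larger $\delta$ we enlarge $C$. □

Open subsets of tame sets are tame, and $\Omega$ has a countable base. So a statement holds almost surely once it holds almost everywhere on each $\epsilon$-tame set, for some $\epsilon>0$.

The next claim adapts an idea of Mañé [Mañ96] and of Bernard and Contreras [BC08], who bound the number of minimizing measures of generic Lagrangians.

**Claim 4.** *Let $K=\lfloor D/\kappa\rfloor$. Almost surely, from every state at most $K$ ties can be reached by optimal words. Any fixed state is almost surely not a tie.*

*Proof.* Suppose that distinct ties $y_1,\dots,y_k$ can be reached from $s$ in this way. Let $a_j\ne a_j'$ be optimal at $y_j$. Let $\mu_0$ be the expected occupation measure of the policy that starts at $s$ and always chooses uniformly among the optimal actions. Define $\mu_j$ in the same way, except that $a_j$ is always played at $y_j$. The functional $\mu\mapsto\mu(y_j,a_j)-\mu(y_j,a_j')$ is positive on $\mu_j$ and zero on the other $\mu_i$. So $\mu_0,\dots,\mu_k$ are affinely independent.

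There is therefore a set $I$ of $k$ indices for which the vectors $g_j=(\int\varphi_i\,d\mu_j)_{i\in I}$ are affinely independent. Their convex hull contains a closed ball with rational center $g$ and rational radius $\rho>0$. If $\zeta\in\Omega$ agrees with $\xi$ outside $I$, then $v_\zeta(s)\ge v_\xi(s)+g_j\cdot(\zeta_I-\xi_I)$ for each $j$. Thus, for all such $\zeta$,
$$v_\zeta(s)-v_\xi(s)\ge g\cdot(\zeta_I-\xi_I)+\rho|\zeta_I-\xi_I|.\tag{4}$$

Fix $(I,g,\rho)$. Let $E$ be the compact set of $\xi$ that satisfy (4) for some witness $s$. Suppose that $\xi,\xi'\in E$ agree outside $I$ and have witnesses $s,s'$. Adding their two inequalities and using (1),
$$2\rho|\xi_I-\xi_I'|\le v_{\xi'}(s)-v_{\xi'}(s')+v_\xi(s')-v_\xi(s)\le C|s-s'|^\kappa.$$
So each $k$-dimensional slice of $E$ is covered by $O(\delta^{-D})$ sets of diameter $O(\delta^\kappa)$. For $k=K+1$ we have $\kappa k>D$, and the slices are null. Fubini's theorem and a countable union over $(I,g,\rho)$ prove the first assertion. For the second, take $k=1$ and fix the witness. Each slice then has at most one point. □

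**Claim 5.** *Let $U$ satisfy (T1). Let $z,z'$ be state-action pairs, $0<\delta\le1$ and $\sigma>0$. Consider the event that $\xi\in U$, that $|q(z)-q(z')|\le\delta$, and that some trajectories starting with $z,z'$ and continuing optimally have $\|\mu-\mu'\|\ge\sigma$. Its probability is at most $C\delta^{1-2\epsilon/\beta}/\sigma$, with $C$ independent of $z,z',\delta,\sigma$.*

*Proof.* Truncate both trajectories after time $T=\lceil\beta^{-1}\log(1/\delta)\rceil$. This changes the difference of their returns, and the norm $\|\mu-\mu'\|$, by at most $C_1\delta$. We may assume $\sigma\ge2C_1\delta$, since otherwise the bound is trivial.

By (T1), the difference $\nu$ of the truncated measures belongs to a fixed list of at most $Ce^{2\epsilon T}\le C\delta^{-2\epsilon/\beta}$ measures. On the event, $\|\nu\|\ge\sigma/2$ and $|\int r\,d\nu|\le(1+C_1)\delta$. For a fixed $\nu$ with $\|\nu\|\ge\sigma/2$, the integral is affine in $\xi$ and has a coefficient of size at least $\sigma/2$. It is therefore this small with probability $O(\delta/\sigma)$. We sum over the list. □

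Let $Z\subset\mathcal S$ be connected and let $w$ have length $n$. We call $(Z,w)$ a *$(\lambda,\eta)$-tube* if
$$\operatorname{diam}f_{w|t}(Z)\le e^{\eta n-\lambda(n-t)}\quad(0\le t\le n),\qquad \operatorname{diam}f_w(Z)\ge e^{-\eta n}.$$
For $\lambda>\beta$ put $b=2\lambda/(\lambda-\beta)$ and $B=B(\lambda)=b+M'(b+1)+3$. The tube is *flat* if $w$ is optimal from every point of $Z$ and $\operatorname{osc}_Zv\le e^{-(\beta+B\eta)n}$. Here $\operatorname{osc}$ denotes supremum minus infimum.

**Claim 6.** *Fix $\lambda>\beta$ and $\eta>0$. Let $\epsilon$ be small enough and let $U$ be $\epsilon$-tame. For large $n$, every $(\lambda,\eta)$-tube of length $n$ satisfies $\mathbb P(\xi\in U,\ \text{the tube is flat})\le e^{-\eta n}$.*

*Proof.* Put $Q=\lceil e^{b\eta n}\rceil$ and $\rho=e^{-\eta n}/(4Q)$. By connectedness, there are $s^1,\dots,s^Q\in Z$ whose images under $f_w$ are at least $2\rho$ apart. Choose smooth bumps $0\le\psi_j\le1$ with disjoint supports in $(0,1)^D$, such that $\psi_j(f_w(s^j))=1$ and $\|\psi_j\|_{C^i}\le C\rho^{-i}$ for $i\le M'$. Choose any $s^0\in Z$. None of these choices depends on $\xi$.

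If the tube is flat, extend $w$ to an optimal trajectory $(s^j_t)$ from each $s^j$, with occupation measure $\mu_j$. Then
$$\sum_{j=1}^Q\int\psi_j\,d(\mu_j-\mu_0)=\sum_{t\ge0}\gamma^tX_t,\qquad X_t=\sum_{j=1}^Q\big(\psi_j(s^j_t)-\psi_j(s^0_t)\big).$$
The point $s^0_t$ lies in at most one support, so at most one term of $X_t$ is negative. With $\Lambda=Qe^{2\eta n}$, this gives
$$X_t\ge-\min(1,C\Lambda e^{-\lambda(n-t)})\ \ (t<n),\qquad X_n\ge Q-1,\qquad X_t\ge-1\ \ (t>n).$$
Summing the geometric series yields $\sum_t\gamma^tX_t\ge\gamma^n(Q-C\Lambda^{\beta/\lambda})$. Since $(b+2)\beta/\lambda<b$, this is at least $\gamma^nQ/2$ for large $n$.

Some $j$ therefore has $\int\psi_j\,d(\mu_j-\mu_0)\ge\gamma^n/2$. By (2), $\|\mu_j-\mu_0\|\ge\sigma:=c\gamma^n\rho^{M'}$. On the other hand, $|v(s^j)-v(s^0)|\le\delta:=e^{-(\beta+B\eta)n}$. Claim 5 and a union over $j$ bound the probability by
$$CQ\delta^{1-2\epsilon/\beta}/\sigma\le Ce^{-3\eta n}\delta^{-2\epsilon/\beta}.$$
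This is at most $e^{-\eta n}$ for small $\epsilon$ and large $n$. □

We obtain tubes from divergence by using high derivatives, in the spirit of Yomdin [Yom87].

**Claim 7.** *In the setting of Theorem 1, let the interior state $s$ have a unique infinite optimal word $w$. Suppose that $\beta<\lambda<\lambda(s)<\lambda+\eta$. Let $Z_n$ be the closed geodesic ball of radius $e^{-(\lambda+3\eta)n}$ about $s$. For all large $n$,*
$$\operatorname{diam}f_{w|t}(Z_n)\le e^{-\eta n-\lambda(n-t)}\qquad(0\le t\le n).$$
*For infinitely many $n$, also $\operatorname{diam}f_{w|n}(Z_n)\ge e^{-A\eta n}$, where $A=9+8\beta^{-1}\log L$.*

*Proof.* The first assertion follows from $u_t(y)\le Ce^{(\lambda+\eta)t}|y-s|$.

For infinitely many $m$ there is a $y\neq s$ with $u_m(y)\ge e^{\lambda m}|y-s|$. In particular $|y-s|\le Ce^{-\lambda m}$. Put $n=\lfloor\lambda m/(\lambda+4\eta)\rfloor$ and $A_0=4\beta^{-1}\log L$. For large $m$ we have $y\in Z_n$ and
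$$u_n(y)\ge L^{n-m}u_m(y)\ge ce^{(\lambda-A_0\eta)n}|y-s|.$$
Let $F_0:[0,1]\to Z_n$ be the geodesic radius through $y$, parametrized at constant speed, and let $F_t=f_{w|t}\circ F_0$. By the mean value inequality, $\sup|F_n'|\ge ce^{-(A_0+3)\eta n}$.

Extend the $f_a$ to compactly supported smooth maps of $\mathbb R^D$, with Lipschitz constant $L_1\ge1$. Fix $j\ge2$ with $(2L_1)^{1/j}\le e^\eta$. Put $G_t=\sup|F_t-F_t(0)|$ and $E_t=G_t+\sup|F_t^{(j)}|$. The Landau–Kolmogorov inequality on $[0,1]$ states that
$$\sup|F_t^{(i)}|\le CG_t^{1-i/j}E_t^{i/j}\qquad(1\le i\le j).$$
By the chain rule, $F_{t+1}^{(j)}$ equals $Df_{a_t}F_t^{(j)}$ plus finitely many further terms. Each further term contains $p\ge2$ derivatives of $F_t$ of total order $j$, and so is at most $CG_t^{p-1}E_t$. As $G_t\le e^{-\eta n}$, we get $E_{t+1}\le2L_1E_t$ for $t<n$ and large $n$. Since $E_0\le C$, it follows that $\sup|F_n'|\le CG_n^{1/2}e^{\eta n}$. Comparing the two bounds gives $G_n\ge ce^{-(2A_0+8)\eta n}$, which suffices. □

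*Proof of Theorem 1.* The properties in question are Borel in $(s,\xi)$. By Fubini's theorem it is enough to prove them almost surely for a fixed interior state $s$. Only countably many states can be reached from $s$. By Claim 4, almost surely none is a tie, so the optimal trajectory $(s_t,a_t)$ is unique.

On an $\epsilon$-tame set $U$, (T1) and (T2) give
$$\mathbb P(\xi\in U,\ \Delta(s_t)\le e^{-4\epsilon t})\le Ce^{\epsilon t}e^{-2\epsilon t}.$$
We apply the Borel–Cantelli lemma for each rational $\epsilon$ and use (1). Almost surely, for every $\eta>0$ there is a $c>0$ such that, for all $t$,
$$a_t\text{ is the only optimal action within distance }ce^{-\eta t}\text{ of }s_t.\tag{5}$$

We first bound the increments of $v$ from above. Let $\lambda'>\max(\lambda(s),0)$, so that $u_t(y)\le C_1e^{\lambda't}|y-s|$. For $y$ near $s$, let $n$ be the largest integer with $C_1e^{(\lambda'+\eta)n}|y-s|\le c$. By (5), the optimal trajectory $(y_t)$ from $y$ uses the actions $a_0,\dots,a_{n-1}$. Hence
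$$v(y)-v(s)=\sum_{t<n}\gamma^t\big(r(y_t,a_t)-r(s_t,a_t)\big)+O(\gamma^n).$$
The $t$-th term is $O(e^{(\lambda'-\beta)t}|y-s|)$, and $\gamma^n=O(|y-s|^{\beta/(\lambda'+\eta)})$.

If $\lambda(s)<\beta$, choose $\lambda'+\eta<\beta$. The remainder is then $o(|y-s|)$, and dominated convergence shows that $v$ is differentiable at $s$. If $\lambda(s)\ge\beta$, the whole sum is $O(\gamma^n)$. Letting $\lambda'\downarrow\lambda(s)$ and $\eta\downarrow0$ gives $\alpha(s)\ge\beta/\lambda(s)$.

It remains to prove the reverse inequality when $\lambda(s)>\beta$. Fix rationals $\beta<\lambda_1\le\lambda$ and $\eta>0$. The balls $Z_n$ of Claim 7 do not depend on $\xi$. On a tame set, consider the candidates $w$ of length $n$ at $s$ for which $(Z_n,w)$ is a $(\lambda_1,A\eta)$-tube. By (T1) and Claim 6, one of these tubes is flat with probability at most $Ce^{(\epsilon-A\eta)n}$. This is summable for small $\epsilon$. So almost surely, for all choices of the rationals, flat tubes of this form occur for only finitely many $n$.

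Now choose the rationals with $\lambda<\lambda(s)<\lambda+\eta$. By Claim 7, the optimal word gives such a tube for infinitely many $n$. By the first part of that claim and (5) with $\eta/2$, the word is optimal on all of $Z_n$ for large $n$. Hence $\operatorname{osc}_{Z_n}v>e^{-(\beta+AB(\lambda_1)\eta)n}$ infinitely often, and
$$\alpha(s)\le\frac{\beta+AB(\lambda_1)\eta}{\lambda+3\eta}.$$
We let $\eta\to0$ with $\lambda_1$ fixed. □

*Proof of Theorem 2.* The *cylinder* of an itinerary is the set of states that produce it under its word $w$, whether or not $w$ is optimal there. It is an interval on which each $f_{w|t}$ is monotone. The number of $\delta$-squares needed to cover the graph of $v$ is comparable to $\delta^{-1}(1+\sum_J\operatorname{osc}_Jv)$, where $J$ runs over a grid of mesh $\delta$.

*The case $h\le\beta$.* Take $m$ non-overlapping closed intervals and an integer $n$. For each interval $J$, take an optimal trajectory from a maximizer of $v$ on $J$, with word $w$. Let $\tau\le n$ be largest such that $J$ lies in the cylinder of its first $\tau$ steps. Playing $w$ from the other points of $J$ gives
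$$\operatorname{osc}_Jv\le C\sum_{t<\tau}\gamma^t|f_{w|t}(J)|+C\gamma^\tau.$$
For a given itinerary of length $t$, the lengths $|f_{w|t}(J)|$ of the intervals inside its cylinder sum to at most one. If $\tau<n$, then $J$ contains an endpoint of the cylinder of the first $\tau+1$ steps. At most four intervals do so for a given cylinder. Thus
$$\sum_J\operatorname{osc}_Jv\le C\sum_{t\le n}\gamma^tN_t+Cm\gamma^n.$$
If $h<\beta$, letting $n\to\infty$ proves bounded variation. If $h=\beta$, choosing $\gamma^n$ comparable to $1/m$ bounds the sum by $m^{o(1)}$. In both cases the dimension is one.

*The case $h>\beta$.* Let $\xi^0$ be as in the proof of Claim 3, and let $h$ be its entropy. By Claim 4, we may assume that no state reachable from an endpoint of a cylinder is a tie. Fix rationals $\lambda\in(\beta,h)$, then a small $\eta>0$, and then a much smaller $\epsilon>0$.

We first build a family of intervals that serves all rewards near $\xi^0$. Choose $k$ with $N_k\le e^{(h+\epsilon)k}$ and $(1+k|\mathcal A|)^K\le e^{\epsilon k}$. Cut the laps at finitely many rational points into short *cells*. An action is *allowed* in a cell if it is $\xi^0$-optimal somewhere in the closure of the cell. For all $\xi$ in a small $\epsilon$-tame neighborhood $U$ of $\xi^0$, every optimal action is allowed. We take $U$ from a countable base.

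As the cells shrink, limits of allowed trajectories are $\xi^0$-optimal. So for short enough cells, (3) shows that every state has at most $e^{\epsilon k}$ allowed words of length $k$. For short enough cells, also, every allowed itinerary of length $k$ is one of the $N_k$ optimal ones. To see this, take an itinerary that is allowed for arbitrarily short cells. Its word is optimal from a point in the closure of its cylinder. If this point is an endpoint, the word meets no tie, so it is also optimal from nearby points of the cylinder.

A *path* is the sequence of cells and actions of an allowed trajectory. Its cylinder is defined as before. By monotonicity, an itinerary of length $n$ splits into $O(n)$ paths. For a rational $H\in(h+\epsilon,h+2\epsilon)$ we have:

- **(P1)** There are at most $Ce^{Hn}$ paths of length $n$.
- **(P2)** Each state lies in the cylinders of at most $Ce^{\epsilon n}$ of them.
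- **(P3)** An interval of length at most $L^{-n}$ meets the cylinders of at most $Ce^{2\epsilon n}$ of them.

The first two follow by cutting into blocks. For (P3) we argue as in [MS80]. Choose $k'$ with $3Ce^{\epsilon k'}\le e^{2\epsilon k'}$. Choose $\rho>0$ smaller than the distance between any two distinct endpoints of cylinders of $k'$-step paths. Such a cylinder, if it meets a closed interval of length at most $\rho$, contains an end of that interval or the single endpoint that may lie inside. By (P2), at most $e^{2\epsilon k'}$ paths do so. The images of an interval of length $\rho L^{-n}$ have length at most $\rho$ for $n$ steps. Iterating over blocks, and covering by $\lceil1/\rho\rceil$ such intervals, gives (P3).

Put $g=(1+2/\kappa)/\beta$, $n_1=n+\lceil g\eta n\rceil$ and $n_2=n_1+\lceil\eta n\rceil$. For small $\eta$ and large $n$ we have $n_2\le2n$. Given a path of length $n_2$ with word $w$, let $Z$ be the cylinder of its first $n_1$ steps, and put $Z_t=f_{w|t}(Z)$. We discard the path in four cases. Each count below is expressed as a multiple of $e^{Hn_2}$.

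**(A)** $|Z_t|>e^{\eta n-H(n_1-t)}$ for some $t\le n$. The set $Z_t$ lies in the cylinder of the next $i=n_1-t$ steps. By (P2), these cylinders have total length at most $Ce^{\epsilon i}$. This leaves at most $Ce^{(H+\epsilon)i-\eta n}$ choices for those steps. By (P1) for the other steps, the count is at most $Cne^{(2\epsilon-\eta)n}$.

**(B)** $|Z_{n_1}|\le L^{-(n_2-n_1)}$. By (P1) and (P3), the count is at most $Ce^{-(H-2\epsilon)\eta n}$.

**(C)** The gap at the midpoint of $Z_t$ is at most $e^{-\eta n}$ for some $t<n$. By (T2), the integral of the count over $U$ is at most $Cne^{-\eta n/2}$.

**(D)** Neither (A) nor (B) holds, and $(Z,w|n)$ is flat as a $(\lambda,g'\eta)$-tube, where $g'=1+(g+2)\log L$. It is such a tube, because (A) fails and $|Z_n|>L^{-(n_2-n)}$. By Claim 6, the integral of the count over $U$ is at most $Ce^{-\eta n}$.

Put $c_0=\min(1,\beta)/4$. By Markov's inequality and Borel–Cantelli, for almost every $\xi\in U$ and all large $n$, at most $e^{Hn_2-c_0\eta n}$ paths are discarded. The exceptional null set depends only on the cells, the allowed actions, $U$ and the rational parameters. These have countably many possible values. Removing all the resulting null sets in advance, we may assume that the bound holds at $\xi^0$ itself.

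At $\xi^0$, at least $N_{n_2}\ge e^{hn_2}\ge e^{Hn_2-4\epsilon n}$ paths come from optimal trajectories. For $4\epsilon<c_0\eta$ and large $n$, at least half of them survive. A survivor has $|Z_t|^\kappa\le e^{-2\eta n}$ for $t<n$. By (1) and the failure of (C), one and the same action is uniquely optimal throughout $Z_t$. It must be the action of the path. So $w|n$ is optimal on all of $Z$, and the failure of (D) gives $\operatorname{osc}_Zv>e^{-(\beta+Bg'\eta)n}$.

By (P1), the survivors have at least $ce^{Hn_1-4\epsilon n}$ distinct prefixes of length $n_1$. By (P3), each interval $J$ of a grid of mesh $L^{-n_1}$ meets at most $Ce^{4\epsilon n}$ of their cylinders. Therefore
$$\sum_J\operatorname{osc}_Jv\ge c\,e^{(h-\beta-Bg'\eta-8\epsilon)n}$$
for all large $n$. Since $n_1/n\to1+g\eta$, letting $\eta$ and $\epsilon$ tend to zero proves the bound. □

Theorem 1 gives fractal graphs in every dimension.

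**Corollary 8.** *In the setting of Theorem 1, the following holds almost surely. If $\lambda(s)\ge\lambda>\beta$ on a set of positive volume, the graph of $v$ has upper box dimension at least $d+1-\beta/\lambda$. For $f_a(s)=bs+c_a$ on the $d$-torus, with an integer $b>1/\gamma$, this dimension equals $d+1-\beta/\log b$.*

*Proof.* Let $\beta/\lambda<\alpha<1$. Let $E_n$ be the set of centers of geodesic balls of radius $2^{-n}$ on which $v$ oscillates by at least $2^{-\alpha n}$. A set of positive volume lies in infinitely many $E_n$. By Borel–Cantelli, $E_n$ has volume at least $n^{-2}$ infinitely often. It then supplies $c2^{dn}n^{-2}$ disjoint balls, and over each the graph needs $c2^{(1-\alpha)n}$ boxes. This proves the lower bound. On the torus, (R) holds and $\lambda(s)=\log b$. The matching upper bound follows from
$$|v(s)-v(s')|\le C\sum_t\gamma^t\min(1,b^t|s-s'|)\le C|s-s'|^{\beta/\log b}.\qquad\square$$

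No single action needs to be chaotic. Consider balancing an unstable state by pushing left or right. Let $1/\gamma<b<2$, $\mathcal S=[-\ell,\ell]$ and $f_\pm(s)=\ell\tanh((bs\pm1)/\ell)$. Take $\ell$ so large that $b'=b(1-4/\ell^2)>1/\gamma$. Let $r_0\le0$ be a smooth function of the state that equals $0$ for $|s|\le1$ and $-1$ for $|s|\ge2/b$.

**Corollary 9.** *For small $c_*$, almost surely $v$ is non-differentiable at almost every point of $I=[-2/b,2/b]$, and its graph has upper box dimension at least $2-\beta/\log b'$.*

*Proof.* Each $f_w$ with $w$ nonempty is analytic and not the identity, so (R) holds. From any state of $I$, some action leads into $[-1,1]$. For the reward $r_0$, leaving $I$ instead loses at least $\gamma$. So for small $c_*$, optimal trajectories stay in $I$. Along them $f_{a_t}'(s_t)=b(1-s_{t+1}^2/\ell^2)\ge b'$, which gives $\lambda(s)\ge\log b'>\beta$. Theorem 1 and Corollary 8 apply. □

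The Gambler's problem itself is stochastic and has a continuum of bets, so these theorems do not cover it. They do suggest where it belongs. Bold play doubles the fortune modulo one, and the game continues with probability $p$ or $1-p$ according to the lap. The $2^n$ itineraries have total discounted weight $\gamma^n$, which is the analogue of $\gamma^nN_n$. The undiscounted problem thus corresponds to the borderline $h=\beta$. Indeed, its value function is monotone, so its graph has box dimension one, and the figure 1.64 in [Gam19] cannot be that dimension. By Corollary 8, upper box dimension 1.64 does occur almost surely for $d=1$, $b=2$ and $\gamma=2^{-0.36}$.

## 2 Planning for Fractal Value Functions

We turn to the question of whether a fractal value function is hard to compute. The planner may evaluate $f_a(s)$ and $r(s,a)$ exactly, and knows a bound $V\ge\sup|r|/(1-\gamma)$. Exhaustive search reaches accuracy $\delta$ with about $\delta^{-\log|\mathcal A|/\beta}$ calls. Hren and Munos [HM08] replace $|\mathcal A|$ in this bound by the branching factor of the tree of nearly optimal words. That factor depends on the problem and lies between $1$ and $|\mathcal A|$. We show that it is almost surely one. Only the Lipschitz setting and (R) are needed.

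We use a breadth-first form of their pruning. Let $G(w)$ be the discounted reward collected by the word $w$ from $s$. Let $W_0$ contain the empty word. To form $W_n$, extend every word of $W_{n-1}$ by every action. Then keep the extensions whose value of $G$ is within $2V\gamma^n$ of the largest.

**Theorem 10.** *Almost surely, for every $\epsilon>0$ there is a constant $C$ with the following property. For every state $s$ and every $0<\delta<1$, the procedure finds $v(s)$ to accuracy $\delta$ with at most $C\delta^{-\epsilon}$ calls.*

*Proof.* Every word of length $n$ has $G(w)\le v(s)+V\gamma^n$, and every optimal word has $G(w)\ge v(s)-V\gamma^n$. So optimal words are never removed, and $\max_{W_n}G$ is within $V\gamma^n$ of $v(s)$. Moreover, each $w\in W_n$ satisfies
$$\sum_{t<n}\gamma^t\big(v(s_t)-q(s_t,a_t)\big)=v(s)-G(w)-\gamma^nv(f_w(s))\le4V\gamma^n.$$
The summands are nonnegative, so the action at time $t$ is suboptimal by at most $4V\gamma^{n-t}$.

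Choose $k$ with $(1+k|\mathcal A|)^K\le e^{\epsilon\beta k}$. By (3), continuity and compactness, there is a $\tau>0$ such that, from every state, at most $e^{\epsilon\beta k}$ words of length $k$ use only actions that are suboptimal by at most $\tau$. Choose $m$ with $4V\gamma^m\le\tau$. All but the last $m$ actions of a word in $W_n$ are of this kind. Cutting into blocks gives $|W_n|\le Ce^{\epsilon\beta n}$, uniformly in $s$. We stop at the first $n$ with $V\gamma^n\le\delta$, having made $O(\sum_{t<n}|W_t|)=O(\delta^{-\epsilon})$ calls. □

The constant $C$ depends on the MDP and the reward, and the proof gives no bound on it. The exponent, however, is arbitrarily small for every dimension, number of actions and discount factor. In particular this holds for the fractal examples of Corollaries 8 and 9.
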